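# Normal Laws for Entropy and Its Partial Sums in Turing's Perspective\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's entropy estimator is unbiased for a partial sum $H_n$ of a series for Shannon's entropy, and it falls short on average by the remainder $B_n$. It is shown here that such a remainder can be made to control the whole sampling distribution. A randomized estimator and a standard error are constructed without knowledge of the alphabet. For every distribution with finite entropy, the studentized error is within $C\sqrt{n\ln n}\,B_{\lceil cn\rceil}+C\exp(-cn/\ln^9n)$ of the standard normal law in total variation. The standard error attains the efficient asymptotic variance whenever that variance is finite. For the partial sums no assumption is needed: if $C\le m\le n/C$, then $H_m$ can be estimated with an error that is normal up to $m^{-cn/m}$, uniformly over all distributions on a countable alphabet. Lower bounds are proved for normality given a standard error that is not excessively large. They show that the last exponent has the best possible order. They show the same for the exponent $np_0$ obtained for entropy when all positive probabilities are at least $p_0$ and $C\ln n\le np_0\le n/\ln^9n$.

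\* *AMS Subject Classifications.* Primary 62G05; secondary 62E17, 62G15. *Keywords and phrases.* Entropy estimation, countable alphabet, normal approximation, Turing's formula.

## 1 Introduction and Summary

Consider an *iid* sample of size $n$ from a distribution $p=\{p_k\}$ on a countable alphabet, and write $\zeta_{1,v}=\sum_kp_k(1-p_k)^v$. Zhang (2012) based the estimation of $H=-\sum_kp_k\ln p_k$ on the decomposition

$$H=H_m+B_m,\qquad H_m=\sum_{v=1}^{m-1}\frac{\zeta_{1,v}}{v},\qquad B_m=\sum_{v=m}^{\infty}\frac{\zeta_{1,v}}{v}.\tag{1}$$

Turing's formula yields an unbiased estimator $\hat H_z$ of $H_n$. Its bias for $H$ is therefore $-B_n$, which decays exponentially on every finite alphabet.

Tests and confidence intervals need the distribution of an estimator, and much less is known about that. Let $X$ denote one observation and $\sigma^2=Var(\ln p_X)$. Normal limits with the efficient variance $\sigma^2$ were proved under various conditions by Basharin (1959), Paninski (2003), Zhang & Zhang (2012), Zhang (2013), Chen *et al.* (2018) and Mesner (2025). Bax & Ouimet (2023) gave non-asymptotic approximations on finite alphabets, with errors decaying as a power of $n$. The closest work on infinite alphabets is by Yu & Miao (2026), whose Berry–Esseen bounds for three entropy estimators are of order $n^{-\gamma}$, with $\gamma<1/4$ depending on the tail. Higher-order devices, such as the iterated bootstrap of Hall & Martin (1988), remove finitely many terms of an expansion in smooth models of fixed dimension.

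A small bias is thus easily lost among the effects of skewness, discreteness and variance estimation. This paper asks whether these effects can all be removed, without loss of efficiency, even when most letters are unseen.

By a *procedure* is meant a pair $(T,S)$ of possibly randomized statistics with $S>0$. Its accuracy for a parameter $\theta$ is measured by

$$\Delta_p(T,S;\theta)=d_{TV}\Big[(T,S),\ \big(\theta+SZ/\sqrt n,\ S\big)\Big],\tag{2}$$

where $Z$ is standard normal and independent of $S$, and $d_{TV}$ is the total variation distance between the two laws. This quantity bounds the distance of $\sqrt n(T-\theta)/S$ from $Z$. It therefore bounds the coverage error of every normal-theory interval at every level.

Three results are established. Theorem 1 gives one procedure such that, for every $p$ with finite entropy,

$$\Delta_p(T,S;H)\le \frac{C\sqrt n\,B_{\lceil cn\rceil}}{(\sigma_n^2+1/\ln n)^{1/2}}+C\exp\Big(-\frac{cn}{\ln^9n}\Big),\tag{3}$$

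where $\sigma_n^2=Var[\ln\max(p_X,1/n)]$ and the constants are absolute. Moreover $S^2\to\sigma^2$ in probability when $\sigma^2<\infty$. The first term in (3) is the standardized bias of $\hat H_z$ at a fixed fraction of the sample size. There is no separate term of order $n^{-1/2}$.

Theorem 2 concerns the partial sums, each of which is a lower bound for $H$. For $3\le m\le n/C$ there is a procedure with

$$\sup_p\Delta_p(T,S;H_m)\le m^{-cn/m},\tag{4}$$

the supremum being over all distributions on a countable alphabet. Thus stopping the series at a suitable fixed fraction of $n$ gives accuracy of any prescribed polynomial order, with no condition on the tail.

Theorem 3 gives converses, under mild upper bounds on $S$. For $C\le m\le n/C$ the exponent in (4) cannot be improved in order. The exponent in (3) has the right order when all positive probabilities are at least $p_0$ and $C\ln n\le np_0\le n/\ln^9 n$. On the class $\{\zeta_{1,v}\le v^{-\delta}\}$ with $1/2<\delta<1$, (3) is optimal up to a power of $\ln n$.

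The construction extends the principle behind $\hat H_z$ from the mean to the law. The characteristic function of the desired normal law is itself a functional of $p$, and under Poisson sampling it is a product over letters. Each factor is estimated almost without bias. Fourier inversion of the product gives a random signed density whose expectation is almost the desired normal density. The main point is that this signed density is nonnegative apart from a negligible amount, so that the estimate can be drawn from it.

Sampling from the positive part of a signed kernel was used by Lou, Bresler & Pananjady (2024) to transform location models. A link between analyticity and exponentially accurate simulation was found by Nacu & Peres (2005) for coins. The saddlepoint method used below is classical; see Daniels (1954).

Section 2 contains the construction and the upper bounds, and Section 3 the lower bounds. Section 4 comments on the scope of the results, and Section 5 compares them with what is known for other estimators.

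## 2 Main Results

Unless stated otherwise, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute, and may change from line to line. Two targets of the form $\theta=\sum_kp_k\phi(p_k)$ are treated together.

- **Case A.** $\theta=H<\infty$, $\phi(z)=-\ln z$, $\ell=b=\ln n$, and $n\ge C_0$.
- **Case B.** $\theta=H_m$, $\phi(z)=\sum_{v=1}^{m-1}(1-z)^v/v$, $\ell=\ln m$, $b=m^{1/10}$, and $3\le m\le n/C_0$.

The large constant $C_0$ is chosen last. In both cases $1\le\ell\le10b$, and $n/b^9$ may be assumed to exceed any given constant. Put

$$\nu=n\Big(1-\frac1{2b}\Big),\qquad r=\frac n{8b},\qquad \Omega=\{z:\ 1/4\le|z|\le1.9\nu,\ |\arg z|\le1/4\}.$$

On $\Omega$ one has $|1-z/\nu|\le1$ and $|\phi(z/\nu)|\le C\ell$. With $h(z)=(z\phi(z))'$, Cauchy's inequalities give

$$|h(z)|+|zh'(z)|\le C_1\ell,\qquad 1/n\le z\le3/2.\tag{5}$$

For a real number $a$ with $|a|\le2C_1\ell$, let $f(z)=z[\phi(z/\nu)-a]$. Then $\sum_kf(\nu p_k)=\nu(\theta-a)$, and

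$$|f(z)|\le C\ell|z|\ \text{ on }\Omega;\qquad |f(z)|\le C\ell|z|e^{m|z|/\nu}\ \text{ on }\mathbb C\text{ in Case B}.\tag{6}$$

The first lemma gives a nearly unbiased estimator of $e^{\xi f(\lambda)}$ from one Poisson count. It is essential that this estimator has no zeros in $\xi$. Write $E_1(y)=\int_y^\infty t^{-1}e^{-t}dt$.

**Lemma 1** *There is $c_1\in(0,1)$ such that, with $\xi_0=c_1/b$, there exist functions $L_0\equiv0,L_1,L_2,\dots$, holomorphic on $|\xi|\le\xi_0$, real for real $\xi$ and vanishing at $0$, with the following properties.*

1. *$|L_x(\xi)|\le Cx$.*
2. *$\big|L_x''(0)+x[h(x/\nu)-a]^2\big|\le C\ell^2\sqrt x$ for $1\le x\le3\nu/2$.*
3. *If $Y$ is Poisson with mean $\lambda\in(0,\nu]$ and $R_\lambda(\xi)=e^{-\xi f(\lambda)}E\,e^{L_Y(\xi)}-1$, then $|R_\lambda(\xi)|\le|\xi|\beta(\lambda)$ for $|\xi|\le\xi_0/b$. Here $\beta(\lambda)=C\lambda E_1(c\lambda)$ in Case A and $\beta(\lambda)=Cb\lambda m^{-cn/m}$ in Case B.*

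*Proof.* Let $x_1=0$ in Case A and $x_1=\nu\ln m/(20m)$ in Case B. Let $|\xi|\le2\xi_0$ and $G=e^{\xi f}$. By (6), $|\xi f(z)|\le\eta|z|$ on $\Omega$ and, in Case B, on $|z|\le x_1$, where $\eta=Cc_1$. The number $\eta$ is taken small. The constants in Steps 1 to 3 do not depend on it.

*Step 1: construction and part 1.* For an integer $1\le x\le3\nu/2$ put

$$U_x[G]=\frac{x!}{2\pi i}\int G(z)e^zz^{-x-1}dz=\gamma_x\int G(xe^{it})\,e^{x(e^{it}-1-it)}dt,\tag{7}$$

where $\gamma_x=\sqrt{x/2\pi}\,[1+O(1/x)]$ by Stirling's formula. The path is the circle $z=xe^{it}$, $|t|\le\pi$, if $x\le x_1$, and the arc $|t|\le1/8$ otherwise. The last exponential in (7) has modulus $e^{-x(1-\cos t)}$. Hence $|U_x[G]|\le Ce^{\eta x}$, and replacing a circle by its arc changes $U_x[G]$ by $O(e^{-cx})$. Also $U_x[1]$ equals $1$ for the circle and $1+O(e^{-cx})$ for the arc.

The last integrand in (7) is $e^{x\Psi(t)}$, where $\Psi(t)=e^{it}-1-it+\xi f(xe^{it})/x$. On the complex disc $|t|\le1/5$ one has $xe^{it}\in\Omega$, so the final term of $\Psi$ is $O(\eta)$. By Cauchy's inequalities and Rouché's theorem, $\Psi'$ has a zero $t^*=O(\eta)$, and $\Psi(t^*)=O(\eta)$. For real $|t|\le1/8$,

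$$\Psi(t^*+t)-\Psi(t^*)=-t^2/2+O(\eta t^2+|t|^3).$$

The real part is at most $-t^2/4$, because $\mathrm{Re}\,\Psi''\le-1/2$ along this segment. Translate the path $[-1/8,1/8]$ by $t^*$. The two connecting segments contribute $O(e^{-cx})$, so

$$U_x[G]=e^{x\Psi(t^*)}\big[1+O(\eta+x^{-1/2})\big].$$

Thus there is an absolute $x_0$ such that $U_x[G]\ne0$ and $U_x[1]\ge1/2$ for $x\ge x_0$. In Case B one may assume $x_1\ge\max(x_0,10)$, and then $U_x[G]=1+O(\eta)\neq0$ for $x<x_0$ as well. For all these $x$, let $L_x^*$ be the holomorphic logarithm of $U_x[G]/U_x[1]$ that vanishes at $\xi=0$.

Set $L_x=0$ for $x=0$ and for $x>3\nu/2$. For the other $x$, set $L_x=L_x^*$ in Case B. In Case A, let $\psi$ be the digamma function, $\tau_x=x[\ln\nu-a-\psi(x)]$ and $\tau_0=0$, and set

$$L_x(\xi)=\xi\tau_x\quad(x<x_0),\qquad L_x(\xi)=L_x^*(\xi)+\xi\Big(\tau_x-\frac{U_x[f]}{U_x[1]}\Big)\quad(x\ge x_0).$$

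Then $L_x'(0)=\tau_x$ for $x\le3\nu/2$.

The added linear term is small. Extend the arc to Hankel's contour, made of the circle and two copies of $(-\infty,-x]$. For $G(z)=z^w$ the first integral in (7) then equals $x!/\Gamma(x+1-w)$. Its value and derivative at $w=1$ show that the same integral of $f$ equals $\tau_x$. The extension contributes $O(\ell e^{-cx})$, so the added term is $O(e^{-cx})$.

In both cases, therefore,

$$|e^{L_x(\xi)}|\le Ce^{\eta x}\qquad(x\ge0,\ |\xi|\le2\xi_0).\tag{8}$$

Part 1 follows from the Borel–Carathéodory inequality.

*Step 2: part 2.* In Case A with $x<x_0$ the claim follows from (5). Otherwise, with $F=f-f(x)$,

$$L_x''(0)=\frac{U_x[F^2]}{U_x[1]}-\Big(\frac{U_x[F]}{U_x[1]}\Big)^2.$$

On the arc,

$$F(xe^{it})=ixtf'(x)+O(\ell xt^2),\qquad e^{x(e^{it}-1-it)}=e^{-xt^2/2}+O(x|t|^3e^{-xt^2/4}).$$

So the arc contributes $O(\ell)$ to $U_x[F]$ and $-xf'(x)^2+O(\ell^2\sqrt x)$ to $U_x[F^2]$. The rest of the circle, when present, contributes $O(\ell^je^{-cx})$ to $U_x[F^j]$ for $j=1,2$, by (6) and the smallness of $m/\nu$. Since $f'(x)=h(x/\nu)-a$, part 2 follows.

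*Step 3: large means.* It is shown next that

$$|R_\lambda(\xi)|\le Ce^{-c\lambda}\qquad(1\le\lambda\le\nu,\ |\xi|\le\xi_0).\tag{9}$$

By (8), only large $\lambda$ need be considered. Let $x_-=\lceil2\lambda/3\rceil$ and $x_+=\lfloor4\lambda/3\rfloor$. By (8) and the Poisson tail bound, counts outside $[x_-,x_+]$ contribute $O(e^{-c\lambda})$ to $Ee^{L_Y}$. For $x_-\le x\le x_+$,

$$P(Y=x)e^{L_x}=\frac1{2\pi i}\int G(z)e^{z-\lambda}(\lambda/z)^x\,\frac{dz}z+O(e^{-c\lambda}),$$

the integral being over the arc of radius $x$. This arc may be moved to radius $\lambda$ at a cost of $O(e^{-c\lambda})$. Indeed, for $z=ue^{\pm i/8}$ with $u$ between $x$ and $\lambda$,

$$|e^{z-\lambda}(\lambda/z)^x|=e^{-u(1-\cos\frac18)}\,\frac{e^{-\lambda}\lambda^x}{e^{-u}u^x}\le e^{-c\lambda}.$$

Summing over $x$ gives

$$Ee^{L_Y}=\frac1{2\pi i}\int G(z)e^{z-\lambda}\,\frac{(\lambda/z)^{x_-}-(\lambda/z)^{x_++1}}{z-\lambda}\,dz+O(e^{-c\lambda}).$$

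Write $z=\lambda e^{u+it}$. Keeping its endpoints, deform the arc to the other three sides of the rectangle $0\le u\le0.1$, $|t|\le1/8$. On these sides $|z-\lambda|\ge c\lambda$ and $e^u\cos t-1-4u/3\le-c$, so the term with $x_+$ is $O(e^{-c\lambda})$. For the term with $x_-$, move to the corresponding three sides of $-0.1\le u\le0$, $|t|\le1/8$, where $e^u\cos t-1-2u/3\le-c$. This gives $O(e^{-c\lambda})$ plus the residue at $z=\lambda$, which is $G(\lambda)$. As $|G(\lambda)|\ge e^{-\eta\lambda}$, (9) follows.

*Step 4: part 3 in Case A.* The function $E\psi(Y+1)$ has derivative $(1-e^{-\lambda})/\lambda$ and value $\psi(1)$ at $\lambda=0$. Hence $E[Y\psi(Y)]=\lambda[\ln\lambda+E_1(\lambda)]$; see also Grassberger (2003). Counts above $3\nu/2$ contribute $O(\lambda e^{-c\nu})$ to $E\tau_Y$. Therefore

$$R_\lambda(0)=0,\qquad R_\lambda'(0)=-\lambda E_1(\lambda)+O(\lambda e^{-c\lambda}).$$

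Moreover, for $|\xi|\le\xi_0$,

$$|R_\lambda(\xi)-\xi R_\lambda'(0)|\le Cb^2|\xi|^2\lambda e^{-c\lambda}.$$

For $\lambda\ge1$ this follows from (9) and Schwarz's lemma. For $\lambda<1$, part 1 gives $Ee^{L_Y}-1=O(\lambda)$ on $|\xi|\le\xi_0$, while $|f(\lambda)|\le Cb\sqrt\lambda$. The bound then follows by multiplying the first-order Taylor expansions of $Ee^{L_Y}$ and $e^{-\xi f(\lambda)}$. Finally $b^2|\xi|\le1$ when $|\xi|\le\xi_0/b$, and $E_1(y)\ge e^{-2y}\ln2$. Part 3 follows.

*Step 5: part 3 in Case B.* By Schwarz's lemma it suffices to show $|R_\lambda|\le C\lambda e^{-cx_1}$ on $|\xi|\le\xi_0$. For $\lambda\ge x_1/10$ this follows from (9).

Let $\lambda<x_1/10$. For $x\le x_1$, the number $e^{L_x}/x!$ is the coefficient of $z^x$ in $G(z)e^z$. Cauchy's inequality on $|z|=x_1$ gives

$$\big|E[e^{L_Y};Y\le x_1]-G(\lambda)\big|\le e^{(1+\eta)x_1}\sum_{x>x_1}(\lambda/x_1)^x\le C\lambda e^{-x_1}.$$

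By (8), the counts above $x_1$ contribute at most $C\sum_{x>x_1}(e^{1+\eta}\lambda/x)^x\le C\lambda e^{-x_1}$. Division by $G(\lambda)$ completes the proof. □

The second lemma supplies the positivity. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Suppose that $\Lambda$ is holomorphic on the unit disc, real on the real axis, and $\Lambda(0)=0$. For $0<\rho\le1/4$ let

$$g(y)=\frac1{2\pi}\int\chi(t/\rho)\,e^{\nu\Lambda(it)-ity}\,dt.\tag{10}$$

Then $g$ is real and integrable, and $\int g=1$. Its positive and negative parts are denoted by $g_+$ and $g_-$.

**Lemma 2** *For each $M$ and each sufficiently small $\alpha>0$, there are $c$ and $C$, depending only on $M$ and $\alpha$, with the following property. If $|\Lambda|\le M$, $\Lambda''(0)\ge\varepsilon$, $0<\varepsilon\le1$, $\nu\varepsilon^3\ge C$ and $\rho=\alpha\varepsilon$, then*

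$$\int g_-\le C\nu e^{-c\nu\varepsilon^3}.$$

*Proof.* The first three derivatives of $\Lambda$ are bounded in terms of $M$ on the disc of radius $1/2$. Hence, for small $\alpha$ and real $|u|,|t|\le\rho$,

$$\Lambda''(u)\ge\varepsilon/2,\qquad \mathrm{Re}\,\Lambda(u+it)\le\Lambda(u)-\Lambda''(u)t^2/4.\tag{11}$$

Fix $y$, put $F(w)=\Lambda(w)-wy/\nu$, and let $u^*$ minimize $F$ on $[-\rho,\rho]$. By convexity, $F\le0$ between $0$ and $u^*$. The real function

$$I(u)=\int\chi(t/\rho)e^{\nu F(u+it)}dt$$

satisfies $I(0)=2\pi g(y)$. Integration by parts gives $I'(u)=(i/\rho)\int\chi'(t/\rho)e^{\nu F(u+it)}dt$. Since $\chi'$ vanishes on $[-1/2,1/2]$, (11) yields $|I(u^*)-I(0)|\le Ce^{-c\nu\varepsilon^3}$.

If $|u^*|=\rho$, strong convexity gives $F(u^*)\le-\varepsilon\rho^2/4$, and so $|I(u^*)|\le e^{-c\nu\varepsilon^3}$.

If $|u^*|<\rho$, then $F'(u^*)=0$. With $t=v/\sqrt{\nu\Lambda''(u^*)}$,

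$$\nu[F(u^*+it)-F(u^*)]=-v^2/2+O\big(|v|^3(\nu\varepsilon^3)^{-1/2}\big),$$

and the real part is at most $-v^2/4$. The cutoff equals $1$ for $|v|\le c(\nu\varepsilon^3)^{1/2}$. So $I(u^*)$ is a positive multiple of $\sqrt{2\pi}+O((\nu\varepsilon^3)^{-1/2})$, which is positive.

In either case $g_-(y)\le Ce^{-c\nu\varepsilon^3}$. Two integrations by parts in (10) also give $|g(y)|\le C\nu^2/y^2$. Integrating the smaller of the two bounds proves the lemma. □

The third lemma records standard facts.

**Lemma 3** *Let the $Y_k$ be independent and Poisson with means $\lambda_k$, where $\sum_k\lambda_k=\mu<\infty$. If $F(0)=0$ and $|F(x+1)-F(x)|\le1$, then for $0<\varepsilon\le1$,*

$$P\Big(\Big|\sum_k[F(Y_k)-EF(Y_k)]\Big|\ge\mu\varepsilon\Big)\le2e^{-\mu\varepsilon^2/8}.$$

*Also, with $d_k=\min(\lambda_k,\sqrt{\lambda_k})$, one has $E|Y_k-\lambda_k|\le2d_k$ and $cd_k\le E\sqrt{Y_k}\le d_k$.*

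*Proof.* Let $\tilde Y_k$ be an independent copy of $Y_k$. For $|t|\le1$, Jensen's inequality and symmetry give

$$Ee^{t[F(Y_k)-EF(Y_k)]}\le E\cosh[t(Y_k-\tilde Y_k)]=e^{2\lambda_k(\cosh t-1)}\le e^{2\lambda_kt^2}.$$

Markov's inequality with $t=\pm\varepsilon/4$ gives the first claim. The upper moment bounds follow from the Poisson mean and variance. The lower one follows from Hölder's inequality, $E\sqrt{Y_k}\ge(EY_k)^{3/2}(EY_k^2)^{-1/2}$. □

The procedure can now be defined. Put $\varepsilon=\xi_0^2/b$ and $\rho=\alpha\varepsilon$, so that $\nu\varepsilon^3$ is of order $n/b^9$. The absolute constants $C_2$ (large) and $\alpha$ (small) are fixed in the proof below. Let $\bar h(z)$ be the value of $h$ at the point of $[1/n,3/2]$ nearest to $z$.

1. Draw independent Poisson numbers $N'$ and $N$ with means $r$ and $\nu$. If $N'>2r$ or $N'+N>n$, report $(T,S)=(0,1)$. Otherwise let $\{Y_k'\}$ be the counts in the first $N'$ observations, called the pilot sample, and $\{Y_k\}$ the counts in the next $N$.

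2. From the pilot sample compute
$$\hat\mu_j=\frac1r\sum_kY_k'\,\bar h(Y_k'/r)^j\quad(j=1,2),\qquad\hat\kappa=\frac1r\sum_k\sqrt{Y_k'}.$$
Set $a=\hat\mu_1$ and $s^2=|\hat\mu_2-\hat\mu_1^2|+C_2(\ell^2\hat\kappa+1/b)$.

3. Form $g$ by (10) with
$$\Lambda(w)=\frac1\nu\sum_kL_{Y_k}(\xi_0w)+\frac{s^2\xi_0^2w^2}2.$$
Draw $W$ from the density $g_+/\int g_+$, and report
$$T=a+\frac W{\nu\xi_0},\qquad S=s\sqrt{n/\nu}.\tag{12}$$

Because $N'\le2r$, (5) gives $|a|\le2C_1\ell$ and $S\le C\ell$. Neither $p$ nor the alphabet enters the definition.

**Theorem 1** *In Case A the procedure (12) has $S\le C\ln n$, and (3) holds for every distribution with finite entropy. For each fixed $p$ with $\sigma^2<\infty$, $S^2\to\sigma^2$ in probability as $n\to\infty$.*

**Theorem 2** *In Case B, that is for $3\le m\le n/C_0$, the procedure (12) has $S\le C\ln m$, and*

$$\Delta_p(T,S;H_m)\le m^{-cn/m}$$

*for every distribution on a countable alphabet. For each fixed $p$ with $\sigma^2<\infty$, $S^2\to\sigma^2$ in probability as $m,n\to\infty$.*

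*Proof of Theorems 1 and 2.* Since $P(N'+N>n)\le e^{-cn/b^2}$, the supply of observations may be treated as unlimited. This changes (2) by at most $2e^{-cn/b^2}$. All counts are then independent and Poisson, and $Y_k$ has mean $\lambda_k=\nu p_k$.

*Step 1: the standard error.* Let

$$\mu_j=\sum_kp_k\bar h(p_k)^j,\qquad\kappa=\sum_k\min\big(p_k,\sqrt{p_k/r}\big).$$

By (5), the map $z\mapsto z\bar h(z)^j$ is Lipschitz with constant $C\ell^j$. By Lemma 3, outside an event of probability $Ce^{-cr\varepsilon^2}\le Ce^{-cn/b^9}$,

$$N'\le2r,\qquad|\hat\mu_j-\mu_j|\le C\ell^j(\kappa+\varepsilon),\qquad c\kappa-\varepsilon\le\hat\kappa\le\kappa+\varepsilon.\tag{13}$$

Until Step 4, condition on a pilot sample satisfying (13). Put $V=\sum_kp_k[\bar h(p_k)-a]^2$. Then $V\ge\mu_2-\mu_1^2$, and

$$|\hat\mu_2-\hat\mu_1^2-V|=|\hat\mu_2-\mu_2-2a(\hat\mu_1-\mu_1)|\le C\ell^2(\kappa+\varepsilon).$$

Apply Lemma 3 to the second sample, with suitable multiples of the functions $x[\bar h(x/\nu)-a]^2$, $\sqrt x$ and $x$. Together with part 2 of Lemma 1, this gives an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-c\nu\varepsilon^2}$ on which

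$$N\le3\nu/2,\qquad\Big|\frac1\nu\sum_kL_{Y_k}''(0)+V\Big|\le C\ell^2(\kappa+\varepsilon).\tag{14}$$

By (13), $\ell^2(\kappa+\varepsilon)\le C(\ell^2\hat\kappa+1/b)$. None of these constants involves $C_2$ or $\alpha$. So $C_2$ can be fixed to ensure that

$$s^2\ge V+1/b,\qquad\text{and}\qquad\Lambda''(0)\ge\xi_0^2/b=\varepsilon\ \text{ on }\mathcal E.\tag{15}$$

*Step 2: the negative part.* Part 1 of Lemma 1 gives $|\nu\Lambda|\le C(N+\nu)$ on the unit disc. On $\mathcal E$, Lemma 2 therefore applies with an absolute $M$.

A cruder bound serves off $\mathcal E$. Each $L_x'(0)$ is real, so $\mathrm{Re}\,\nu\Lambda(it)\le CNt^2$ for real $|t|\le\rho$. Bounding (10) directly and after two integrations by parts gives

$$\int|g|\le C(N+\nu+1/\rho)^2e^{C\rho^2N}.$$

By the Cauchy–Schwarz inequality,

$$E\Big[\int|g|\,;\,\mathcal E^c\Big]\le C(\nu+1/\rho)^2\exp(C\alpha^2\nu\varepsilon^2-c\nu\varepsilon^2).$$

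Fix $\alpha$ small enough for Lemma 2 and for $C\alpha^2\le c/2$ here. Then $E\int g_-\le Cn^2e^{-cn/b^9}$. Since $\|g_+/\int g_+-g\|_1=2\int g_-$, the density of $W$ is within $Cn^2e^{-cn/b^9}$ of $Eg$ in $L^1$.

*Step 3: the expected density.* By independence and dominated convergence,

$$E\exp\Big[\sum_kL_{Y_k}(\xi)\Big]=e^{\xi\nu(\theta-a)}\prod_k[1+R_{\lambda_k}(\xi)].$$

Change variables from $W$ to $\sqrt n(T-\theta)/S$. Then $Eg$ becomes a function with Fourier transform

$$\chi(t/t_0)\,e^{-t^2/2}\,[1+R(t)],$$

where

$$1+R(t)=\prod_k\Big[1+R_{\lambda_k}\Big(\frac{it}{s\sqrt\nu}\Big)\Big],\qquad t_0=\rho\xi_0s\sqrt\nu.$$

By (15), $t_0^2\ge\alpha^2\nu\varepsilon^3\ge1$.

Put $\omega=\sum_k\beta(\lambda_k)/(s\sqrt\nu)$ and suppose that $\omega\le1$. As $\rho b\le1/2$, part 3 of Lemma 1 gives $|R(t)|\le e^{\omega|t|}-1$ for complex $|t|\le2t_0$. Cauchy's inequality then gives $|R(t)|+|R'(t)|\le C\omega e^{2|t|}$ for real $|t|\le t_0$.

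By the Cauchy–Schwarz inequality and Plancherel's theorem, a function $d$ with Fourier transform $\hat d$ satisfies $\|d\|_1\le C(\|\hat d\|_2+\|\hat d'\|_2)$. Apply this with

$$\hat d(t)=\big[\chi(t/t_0)R(t)+\chi(t/t_0)-1\big]e^{-t^2/2}$$

to get $\|d\|_1\le C\omega+Ce^{-ct_0^2}$. With Step 2, the conditional law of $\sqrt n(T-\theta)/S$ is within $C\omega+Cn^2e^{-cn/b^9}$ of $N(0,1)$. The same bound is trivial when $\omega>1$.

*Step 4: the two bounds.* The pilot sample determines $S$. Averaging over it and using (15),

$$\Delta_p(T,S;\theta)\le\frac{C\sum_k\beta(\nu p_k)}{\sqrt n\,(\mu_2-\mu_1^2+1/b)^{1/2}}+Cn^2e^{-cn/b^9}.\tag{16}$$

In Case A, $\mu_2-\mu_1^2=\sigma_n^2$. If $p_k\le1/2$, then $(1-p_k)^v\ge e^{-2vp_k}$, and so

$$\sum_{v\ge j}\frac{(1-p_k)^v}{v}\ge E_1(2jp_k).$$

A letter with $p_k>1/2$ has $\beta(\nu p_k)\le Ce^{-cn}$. Hence $\sum_k\beta(\nu p_k)\le CnB_{\lceil cn\rceil}+Ce^{-cn}$, and (3) follows.

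In Case B, $\sum_k\beta(\nu p_k)\le Cbn\,m^{-cn/m}$ and $n/b^9\ge(n/m)\ln m/10$. So (16) is at most $Cn^2m^{-cn/m}$. The factor $Cn^2=C(n/m)^2m^2$ is absorbed by halving $c$, because $m\ge3$ and $n/m\ge C_0$.

*Step 5: efficiency.* Fix $p$ with $\sigma^2<\infty$. In Case A, $h(z)=-\ln z-1$. In Case B, $h(z)=\phi(z)-1+(1-z)^{m-1}$. In both cases $\bar h(p_k)\to-\ln p_k-1$ and $|\bar h(p_k)|\le1-\ln p_k$, so $\mu_2-\mu_1^2\to\sigma^2$. Since $\sum_kp_k\ln^2p_k<\infty$,

$$\kappa\le r^{-1/4}+\sum_{k:\,p_k<r^{-1/2}}p_k=o(1/\ln^2n).$$

As $b\to\infty$, (13) gives $s^2\to\sigma^2$ in probability, and $n/\nu\to1$. □

The following consequences of Theorem 1 all refer to the same procedure.

**Example 1** *If $p_k=O(k^{-\lambda})$ with $\lambda>2$ and $\sigma>0$, then $\zeta_{1,v}\le\sum_k\min(p_k,1/v)=O(v^{-1+1/\lambda})$. Hence $\Delta_p(T,S;H)=O(n^{-1/2+1/\lambda})$.*

**Example 2** *If $p$ is geometric, then $\zeta_{1,v}=O(1/v)$ and $\Delta_p(T,S;H)=O(n^{-1/2})$.*

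**Corollary 1** *If all positive $p_k$ are at least $p_0$, then*

$$\Delta_p(T,S;H)\le C\sqrt{n\ln n}\,e^{-cnp_0}+C\exp(-cn/\ln^9n).$$

*In particular, $\Delta_p(T,S;H)\le e^{-cnp_0}$ when $C\ln n\le np_0\le n/\ln^9n$.*

*Proof.* One may assume $np_0\ge1$. Insert $B_j\le j^{-1}\sum_{k:p_k>0}(1-p_k)^j\le e^{-jp_0}/(jp_0)$ in (3). □

Since $H\ge H_m$, Theorem 2 gives a statement about entropy itself that needs no assumption.

**Corollary 2** *Let $\Phi$ be the standard normal distribution function. For the procedure of Theorem 2, every $p$ and every real $z$,*

$$P\big(H\ge T-zS/\sqrt n\big)\ge\Phi(z)-m^{-cn/m}.$$

## 3 Lower Bounds

Some restriction on $S$ is necessary in a converse, because an enormous standard error hides any departure from normality. For large $m$ and $n$, the procedures of Section 2 meet the restrictions below.

**Theorem 3** *Let $(T,S)$ be any procedure based on $n\ge C$ observations.*

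1. *If $C\le m\le n$ and $S\le m$, then $\sup_p\Delta_p(T,S;H_m)\ge m^{-Cn/m}$.*
2. *If $\ln n/n\le p_0\le1/6$ and $S\le\sqrt n$, then $\sup_p\Delta_p(T,S;H)\ge e^{-Cnp_0}$, the supremum being over distributions whose positive probabilities are all at least $p_0$.*
3. *If $1/2<\delta<1$, $S\le\ln^2n$, and $n$ is large enough in terms of $\delta$, then $\sup_p\Delta_p(T,S;H)\ge cn^{1/2-\delta}/\ln^8n$, the supremum being over distributions with $\zeta_{1,v}\le v^{-\delta}$ for all $v\ge1$.*

*Proof.* In each part write $\Delta$ for the supremum. Parts 1 and 2 use only the distributions $(t,1-t)$, and they rest on two facts.

First, the expectation of a real statistic bounded by $M$ is a real polynomial $\Pi(t)$ with

$$|\Pi(t)|\le M(|t|+|1-t|)^n\le Me^{2n|t|},\qquad t\in\mathbb C.\tag{17}$$

Second, let $\mathcal D=\{ue^{i\vartheta}:1/2<u<3,\ -1<\vartheta<4\}$. If $F$ is holomorphic and bounded on $\varrho\mathcal D$, the two-constants theorem (Ransford, 1995, Section 4.3) gives

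$$|F(-\varrho)|\le\Big(\sup_{[\varrho,2\varrho]}|F|\Big)^{\omega_0}\Big(\sup_{\varrho\mathcal D}|F|\Big)^{1-\omega_0}.\tag{18}$$

Here $\omega_0\in(0,1)$ is the harmonic measure of $[1,2]$ at $-1$ in $\mathcal D\setminus[1,2]$, an absolute constant.

*Part 1.* With $\phi$ as in Case B, $H_m$ is the polynomial $\theta(t)=t\phi(t)+(1-t)\phi(1-t)$. Put $\varrho=20\ln m/m\le1/6$ and $j=\lceil8n/m\rceil$. Both terms of $\theta(-\varrho)$ are negative, so for large $m$,

$$|\theta(-\varrho)|\ge\varrho(1+\varrho)^{m-1}/m\ge m^8.$$

Also $|\theta(t)|\le m^{61}$ for $|t|\le3\varrho$.

Let $Z'$ be another independent standard normal variable, and define the real statistic

$$Q=E\big[(T+iSZ'/\sqrt n)^j\mid T,S\big].$$

Under the ideal law in (2), $EQ=\theta^j$, because $Z+iZ'$ is rotation invariant. Fix an even integer $q\ge62/\omega_0+3$. Under the same law, since $0\le\theta\le1$ and $E|Z+iZ'|^{qj}\le(qj)^{qj/2}$,

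$$E|Q|^q\le\big(1+m\sqrt{qj/n}\big)^{qj}\le m^{qj}$$

for large $m$. Hence $E[|Q|;|Q|>m^{2j}]\le m^{-(q-2)j}$ under the ideal law.

Let $\Pi(t)$ be the actual expectation of $Q1_{[|Q|\le m^{2j}]}$, and let $F=\Pi-\theta^j$. On $[\varrho,2\varrho]$,

$$|F|\le2m^{2j}\Delta+m^{-(q-2)j}.$$

By (17), $|\Pi(-\varrho)|\le m^{7j}$, so $|F(-\varrho)|\ge1$. Also $|F|\le m^{62j}$ on $|t|\le3\varrho$. Now (18) gives

$$2m^{2j}\Delta+m^{-(q-2)j}\ge m^{-62j/\omega_0}.$$

By the choice of $q$, $\Delta\ge m^{-Cj}$, which proves part 1.

*Part 2.* Put $\varrho=p_0$, and continue $\theta(t)=-t\ln t-(1-t)\ln(1-t)$ analytically to $\varrho\mathcal D$. Let $\Pi(t)=E[T1_{[|T|\le n]}]$ and $F=\Pi-\theta$. Under the ideal law $|T|\le1+|Z|$, so $|F|\le2n\Delta+e^{-n^2/4}$ on $[\varrho,2\varrho]$.

Since $\Pi(-\varrho)$ is real, $|F(-\varrho)|\ge|\mathrm{Im}\,\theta(-\varrho)|=\pi\varrho\ge1/n$. By (17) and $n\varrho\ge\ln n$, one has $|F|\le e^{Cn\varrho}$ on $\varrho\mathcal D$. So (18) gives $2n\Delta+e^{-n^2/4}\ge e^{-Cn\varrho}$, and part 2 follows.

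*Part 3.* As in Acharya *et al.* (2017), two distributions are built from polynomials that differ only in the constant term. Let $D=\lceil\ln n\rceil$, and let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Let $u^\pm$ be the vectors of the $D$ roots of $\mathsf T_D(1-Dx)\pm1/2$. The identity $\mathsf T_D(\cos\vartheta)=\cos D\vartheta$ shows that all roots are real and at least $cD^{-3}$. Each vector sums to $1$, because $\mathsf T_D$ has no term of degree $D-1$. All symmetric polynomials of degree less than $D$ agree at $u^+$ and $u^-$.

Direct integration, as in Jozsa & Mitchison (2015), gives

$$H(u^+)-H(u^-)=\int_0^\infty\ln\prod_i\frac{t+u_i^+}{t+u_i^-}\,dt=\int_0^\infty\ln\frac{\mathsf T_D(1+Dt)+1/2}{\mathsf T_D(1+Dt)-1/2}\,dt\ge cD^{-3}.$$

The inequality holds because the integrand is positive and is bounded away from zero on $[0,D^{-3}]$.

Let $p^\pm$ consist of $J$ blocks equal to $u^\pm/n$ and one letter of mass $1-J/n$. Take $J=\lfloor c_2n(nD^3)^{-\delta}\rfloor$. For a small constant $c_2$,

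$$\zeta_{1,v}\le(J/n)^v+(J/n)e^{-cv/(nD^3)}\le v^{-\delta}\qquad(v\ge1).$$

Also $d=H(p^+)-H(p^-)\ge cn^{-\delta}D^{-6}$ for large $n$.

Permute the labels in each block uniformly and independently. The two resulting laws of the sample agree on the event that every block receives fewer than $D$ observations. The complement has probability at most $J/D!\le1/n$.

For each labeling, $P(T>H(p^-))$ is at most $1/2+\Delta$ under $p^-$, and at least $\Phi(\sqrt n\,d/\ln^2n)-\Delta$ under $p^+$. Hence

$$2\Delta+1/n\ge c\min(1,\sqrt n\,d/\ln^2n),$$

which proves part 3. □

Part 1 matches Theorem 2, and part 2 matches the second statement of Corollary 1, up to the constants in the exponents. On the class in part 3, Theorem 1 gives the uniform upper bound $Cn^{1/2-\delta}\sqrt{\ln n}$.

## 4 Remarks

The estimator of Theorem 1 is a perturbation of a Poisson version of Zhang's. Schürmann (2015) showed that $\hat H_z=\sum_k(y_k/n)[\psi(n)-\psi(y_k)]$, where the $y_k$ are the positive counts. When $N\le3\nu/2$, the signed density $g$, on the scale of $T$, has mean

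$$\sum_{k:Y_k>0}\frac{Y_k}\nu[\ln\nu-\psi(Y_k)]+a\Big(1-\frac N\nu\Big).$$

The second term offsets the randomness of $N$. By (13) and (14), the variance of $g$ on this scale is $o(1/n)$ in probability when $\sigma^2<\infty$.

Theorem 1 is informative only when the standardized remainder is small. It gives no normal law for $H$ when $p_k$ is proportional to $k^{-\lambda}$ with $\lambda\le2$. Some such limit is unavoidable, since Antos & Kontoyiannis (2001) showed that no rate of convergence holds for all distributions with finite entropy. Theorem 2 and Corollary 2 remain valid for these thick tails.

Two gaps remain. The first is the logarithmic gap in part 3 of Theorem 3; the polynomial bias corrections of Jiao *et al.* (2015) and Wu & Yang (2016), which gain a logarithmic factor in point estimation, have not been used here. The second is that, on a fixed finite alphabet, Corollary 1 gives an error of order $\exp(-cn/\ln^9n)$, which is slightly weaker than a pure exponential.

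The constants and the power of the logarithm have not been optimized, and no claim is made about performance in small samples.

## 5 Comparison to Other Estimators

The table sets the present bounds beside those of Yu & Miao (2026) for the plug-in estimator, at fixed distributions with $\sigma>0$. Their bounds are in Kolmogorov distance and use the true $\sigma$. The present ones are in total variation and use an estimated standard error. The entries are proved upper bounds, which need not be exact rates.

| Target and distribution | Yu & Miao (2026) | Theorems 1 and 2 |
|---|---|---|
| $H$, finite alphabet | $n^{-\gamma}$, any $\gamma<\frac14$ | $\exp(-cn/\ln^9n)$ |
| $H$, geometric | $n^{-\gamma}$, any $\gamma<\frac14$ | $n^{-1/2}$ |
| $H$, $p_k\propto k^{-\lambda}$, $\lambda>2$ | $n^{-\gamma}$, any $\gamma<\frac14-\frac1{2\lambda}$ | $n^{-1/2+1/\lambda}$ |
| $H_m$, any distribution, $3\le m\le n/C_0$ | not treated for growing $m$ | $m^{-cn/m}$ |

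No sharper analysis of the usual estimators could reach the first entry in the last column. On two letters, Chebyshev's inequality shows that some vector of counts has probability at least $1/(4\sqrt n)$. Every nonrandomized function of the counts is therefore at Kolmogorov distance at least $1/(8\sqrt n)$ from every continuous law. This applies to the plug-in estimator, $\hat H_z$, their jackknifed versions and Bayes estimators, with any standard error computed from the counts. For procedures based on counts, randomization is thus necessary to pass the order $n^{-1/2}$ on all finite alphabets, and by Theorem 1 it costs nothing in asymptotic variance.
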